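# Escaping Saddle Points with Occupation-Time-Adapted Perturbations: A Short Proof by Log-Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Han, Tajrobehkar and Tang introduced perturbed gradient descent adapted to occupation time (PGDOT). Their main theorem states that it finds an $\epsilon$-second-order stationary point in $O(\epsilon^{-2})$ iterations, up to the fourth power of a logarithm. This note gives a short, self-contained proof for the original parameters. The key observation is that the rate at which two gradient descent trajectories separate can drop by no more than the variation of the Hessian along them. This takes one application of the Cauchy–Schwarz inequality, and it replaces the inductive error analysis of earlier proofs. With larger thresholds, the same proof reduces the fourth power of the logarithm to the second.

## 1. Introduction

Gradient descent (GD) minimizes a function $f:\mathbb R^d\to\mathbb R$ by repeating the step $x_{t+1}=x_t-\eta\nabla f(x_t)$. It reaches a point of small gradient in a number of steps that does not depend on $d$ (Nesterov, 2004). When $f$ is non-convex, that point may be a saddle, and an occasional random perturbation is the usual remedy. The hard part of the analysis is to show that few perturbed points remain stuck. The purpose of this note is to make that part easy.

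**Perturbed algorithms:** Ge et al. (2015) proved that noisy GD leaves strict saddle points in time polynomial in $d$. Jin et al. (2017) reduced the dependence to $\log^4 d$ with perturbed gradient descent (PGD), whose noise is uniform in a ball. Guo et al. (2020) proposed PGDOT, which biases each coordinate of the noise toward the less visited side. Their Theorem 3.2 gives PGDOT the same rate. Algorithms with an explicit search for negative curvature need fewer logarithms (see Zhang & Li, 2021).

**Existing proofs:** Jin et al. (2017) had the idea of comparing two trajectories whose starting points differ along a direction of negative curvature. Unless the two points are very close, one of them escapes, so the stuck region is thin. Guo et al. quote this lemma and combine it with the cube slicing theorem of Ball (1986).

The simplest proof of thinness known to us is in Jin et al. (2021, Section 5). It uses the "improve or localize" inequality of Jin et al. (2018) to confine stuck trajectories to a small ball. It then freezes the Hessian, expands the difference of the trajectories into a leading term and a sum of propagated errors, and shows by induction that the errors stay below half of the leading term. The induction closes only if the radius of the ball shrinks as the time horizon grows.

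**Our idea.** Suppose first that $f$ is quadratic. The difference of two trajectories then satisfies $z_{t+1}=Az_t$ with $A$ symmetric, so
$$\|z_t\|^2=\langle z_{t+1},z_{t-1}\rangle\le\|z_{t+1}\|\,\|z_{t-1}\|.$$
Thus the ratio $\|z_{t+1}\|/\|z_t\|$ never decreases, and growth in the first step forces growth in every step.

For general $f$ the matrix changes with $t$, and the ratio can drop by at most the size of each change. The total drop is controlled by the *length* of the trajectories. The improve-or-localize inequality bounds exactly this length, although the proof of Jin et al. (2021) keeps only the resulting bound on displacement.

The quadratic case is a classical fact about the power method. Its continuous-time counterpart is the logarithmic convexity method of Agmon & Nirenberg (1967). A related property was found by Dixit et al. (2021, Theorem 2): near a non-degenerate saddle point, a GD trajectory that starts to move away keeps moving away. Our contribution is to combine log-convexity with the length bound. The two-trajectory strategy and the accounting of function decrease are those of Jin et al.

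**Our results.** We first prove a separation property of GD (Theorem 3.1). We then deduce the convergence theorem for PGDOT with explicit constants (Theorem 3.2). The proof needs no spectral splitting, error expansion, bootstrap or slicing theorem. Since the separation property does not tie the length to the time horizon, it also allows thresholds that give $\log^2$ in place of $\log^4$. The separate results of Guo et al. on acceleration and on self-repelling walks are neither used nor treated here.

**Notations:** We write $\|\cdot\|$ for the Euclidean and operator norms, $x^i$ for the $i$-th coordinate of $x$, and $B^d(x,r)$ for the closed ball of radius $r$ about $x$. The least eigenvalue of a symmetric matrix $A$ is $\lambda_{\min}(A)$. We assume that $f^\star=\inf f$ is finite. The *length* of a finite sequence of points is the sum of the distances between consecutive points.

Section 2 recalls the elementary inequalities we need and the statement to be proved. Section 3 states our results, and Section 4 concludes. Complete proofs are in Appendices A and B.

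## 2. Background and Existing Results

### 2.1. Results of GD

**Definition 2.1.** A twice differentiable function $f$ is *$\ell$-gradient Lipschitz* if $\nabla f$ is $\ell$-Lipschitz, and *$\rho$-Hessian Lipschitz* if $\nabla^2f$ is $\rho$-Lipschitz. A point $x$ is *$\epsilon$-second-order stationary* if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.

Under the two Lipschitz conditions, Taylor's formula gives
$$f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+\tfrac\ell2\|y\|^2,\tag{1}$$
$$f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+\tfrac12\langle y,\nabla^2f(x)y\rangle+\tfrac\rho6\|y\|^3.\tag{2}$$
By (1), a GD trajectory $(u_t)$ with step size $\eta\le1/\ell$ satisfies
$$f(u_t)-f(u_{t+1})\ge\tfrac\eta2\|\nabla f(u_t)\|^2=\tfrac1{2\eta}\|u_{t+1}-u_t\|^2.\tag{3}$$
Summing and applying Cauchy–Schwarz yields the improve-or-localize inequality
$$\Big(\sum_{t=0}^{T-1}\|u_{t+1}-u_t\|\Big)^2\le2\eta T\,\big(f(u_0)-f(u_T)\big).\tag{4}$$

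### 2.2. Results of PGD and PGDOT

Let $\epsilon\le\ell^2/\rho$ and $\Delta_f\ge f(x_0)-f^\star$, and let the step size be $c/\ell$ for a sufficiently small constant $c$. Theorem 3 of Jin et al. (2017) for PGD, and Theorem 3.2 of Guo et al. (2020) for PGDOT, state that the output is $\epsilon$-second-order stationary with probability at least $1-\delta$, and that the number of iterations is
$$O\!\left(\frac{\ell(f(x_0)-f^\star)}{\epsilon^2}\log^4\frac{d\ell\Delta_f}{\epsilon^2\delta}\right).\tag{5}$$
As usual, $c$ is held fixed and the logarithm is read as at least $1$. Our proof uses neither theorem, nor any lemma behind them.

## 3. Main Results

### 3.1. Separation Property of Gradient Descent

The first theorem is deterministic. Two trajectories that start apart along a direction of negative curvature separate geometrically for as long as both remain short.

**Theorem 3.1.** *Let $f$ be $\ell$-gradient Lipschitz and $\rho$-Hessian Lipschitz, and let $0<\eta<1/\ell$. Suppose that $\langle e,\nabla^2f(\tilde x)e\rangle\le-\gamma<0$ for a point $\tilde x$ and a unit vector $e$. Let $(u_t)$ and $(v_t)$ be GD trajectories with step size $\eta$ such that $u_0-v_0$ is a multiple of $e$. If the sequences $\tilde x,u_0,\dots,u_T$ and $\tilde x,v_0,\dots,v_T$ both have length at most $\gamma/(2\rho)$, then*
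$$\|u_T-v_T\|\ge(1+\eta\gamma/2)^T\,\|u_0-v_0\|.$$

Appendix A contains the proof.

### 3.2. Convergence of PGDOT

Algorithm 1 states PGDOT with one extra parameter $b$. **The choice $b=\chi$ is Algorithm 3 of Guo et al.** Our $g,F,T$ are their $g_{\rm thres},f_{\rm thres},t_{\rm thres}$. We round $T$ up to an integer, as the stopping test requires. The weight $w$ is any positive function, and all random draws are fresh and independent.

> **Algorithm 1.** PGDOT$(x_0,\ell,\rho,\epsilon,c,\delta,\Delta_f;\,b)$
>
> Set
> $$\chi=3\max\Big\{\log\frac{d\ell\Delta_f}{c\epsilon^2\delta},\,4\Big\},\qquad\eta=\frac c\ell,\qquad T=\Big\lceil\frac{\chi\ell}{c^2\sqrt{\rho\epsilon}}\Big\rceil,$$
> $$g=\frac{\epsilon\sqrt c}{b\chi},\qquad r=\frac g\ell,\qquad F=\frac c{b^2\chi}\sqrt{\frac{\epsilon^3}\rho},\qquad t_{\rm noise}=-T-1.$$
> For $t=0,1,\dots$:
>
> 1. If $\|\nabla f(x_t)\|\le g$ and $t-t_{\rm noise}>T$, set $\tilde x\leftarrow x_t$ and $t_{\rm noise}\leftarrow t$, and perturb each coordinate $i$ as follows.
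>    - Let $L^i=\#\{s<t:x_s^i\le\tilde x^i\}$ and $R^i=\#\{s<t:x_s^i>\tilde x^i\}$.
>    - Let $\sigma^i=-1$ with probability $w(R^i)/(w(L^i)+w(R^i))$, and $\sigma^i=1$ otherwise.
>    - Set $x_t^i\leftarrow\tilde x^i+\sigma^i\frac r{\sqrt d}\,\mathrm{Unif}(0,1)$.
> 2. If $t-t_{\rm noise}=T$ and $f(x_t)>f(\tilde x)-F$, return $\tilde x$.
> 3. Set $x_{t+1}\leftarrow x_t-\eta\nabla f(x_t)$.

**Theorem 3.2.** *Let $f$ be $\ell$-gradient Lipschitz and $\rho$-Hessian Lipschitz. Let $\delta>0$, $0<\epsilon\le\ell^2/\rho$, $\Delta_f\ge f(x_0)-f^\star$, $0<c\le1/8$ and $4\le b\le\chi$. Put*
$$N=\frac{2b^2\chi^2}{c^3}\cdot\frac{\ell(f(x_0)-f^\star)}{\epsilon^2}.$$
*Every run of Algorithm 1 reaches its output point within $N$ gradient steps and returns it $T$ steps later. If $f(x_0)-f^\star\ge F$, the total is at most $2N$. With probability at least $1-\delta$, the output is an $\epsilon$-second-order stationary point.*

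The proof is in Appendix B. For $b=\chi$, the quantity $N$ has the order (5), and we obtain the theorem of Guo et al. with $c_{\max}=1/8$. For $b=4$, the exponent of the logarithm falls from $4$ to $2$.

The last $T$ steps, which (5) leaves implicit, matter only in the degenerate case $f(x_0)-f^\star<F$. No analysis can remove them: every run takes at least $T$ steps, even from a global minimizer, where (5) vanishes.

## 4. Conclusion

The guarantee for PGDOT rests on the symmetry of the Hessian. Symmetry makes the rate of separation of two trajectories almost monotone, with a loss bounded by their lengths, and stuck trajectories are short. The occupation times only select an orthant for the noise, so the proof also covers every other history-dependent rule for choosing the signs.

## A. Proof of Theorem 3.1

Put $u_{-1}=v_{-1}=\tilde x$ and $z_t=u_t-v_t$. We may assume $z_0\ne0$. The symmetric matrices
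$$A_t=I-\eta\int_0^1\nabla^2f\big(su_t+(1-s)v_t\big)\,ds\qquad(t\ge-1)$$
satisfy $z_{t+1}=A_tz_t$ for $t\ge0$. They are invertible because $\eta\ell<1$, so the ratios $q_t=\|z_{t+1}\|/\|z_t\|$ are defined for $t\ge0$.

Let $\beta_t=\|A_t-A_{t-1}\|$. The Hessian Lipschitz condition and the length assumption give
$$\sum_{t=0}^{T}\beta_t\le\frac{\eta\rho}2\sum_{t=0}^{T}\big(\|u_t-u_{t-1}\|+\|v_t-v_{t-1}\|\big)\le\frac{\eta\gamma}2.$$
The first ratio is $q_0=\|A_0e\|\ge\langle e,A_{-1}e\rangle-\beta_0\ge1+\eta\gamma-\beta_0$. For $t\ge1$, symmetry and Cauchy–Schwarz give
$$\|z_t\|^2=\langle A_{t-1}z_t,\,z_{t-1}\rangle\le\big(\|z_{t+1}\|+\beta_t\|z_t\|\big)\,\|z_{t-1}\|,$$
that is, $q_t\ge q_{t-1}-\beta_t$. Hence $q_t\ge1+\eta\gamma/2$ for all $0\le t<T$. Multiplying these inequalities proves the theorem. ∎

## B. Proof of Theorem 3.2

We may assume that $\rho=\epsilon=1$ and $\ell\ge1$. Indeed, replace $f$ by $y\mapsto\sqrt{\rho/\epsilon^3}\,f(\sqrt{\epsilon/\rho}\,y)$. This turns $(\ell,\rho,\epsilon,\Delta_f)$ into $(\ell/\sqrt{\rho\epsilon},\,1,\,1,\,\sqrt{\rho/\epsilon^3}\,\Delta_f)$, rescales the iterates, and preserves $\chi$, $T$ and $N$. Since $\chi\ge12$, the parameters now satisfy
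$$F=\frac c{b^2\chi}=\chi g^2,\qquad r=\frac{\sqrt c}{b\chi\ell}\le\frac1{48},\qquad\frac\chi c\le\eta T<\eta(T+1)\le\frac{4\chi}{3c}.\tag{6}$$

Call the iterations $t_{\rm noise},\dots,t_{\rm noise}+T$ a *round*, and call $\tilde x$ its *center*. Every center has $\|\nabla f(\tilde x)\|\le g\le1$. A center is *bad* if $\lambda_{\min}(\nabla^2f(\tilde x))<-1$, and in that case $e$ denotes a corresponding unit eigenvector.

A point $u_0\in B^d(\tilde x,r)$ is *stuck* if its GD trajectory has $f(u_T)>f(\tilde x)-F$. The stuck points form a relatively open subset of the ball, hence a measurable set. A round returns its center exactly when its perturbed point is stuck. Put $h=\exp(-\chi/(3c))$.

**Lemma B.1.** *Given the history up to the start of a round with a bad center, the perturbed point is stuck with probability at most $dh/r$.*

We first deduce the theorem and then prove the lemma.

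**Number of iterations.** An iteration outside the rounds has gradient norm greater than $g$, so by (3) it lowers $f$ by at least $\eta g^2/2$. A round that does not return takes $T+1$ iterations and lowers $f$ by at least $F$ from the value at its center. By (6), $F/(T+1)\ge c\eta g^2/2$.

So, until a round returns, $f$ falls by at least $c\eta g^2/2$ per iteration on average. A returning round must therefore start by time
$$\frac{2(f(x_0)-f^\star)}{c\eta g^2}=N.$$
If $f(x_0)-f^\star\ge F$, then $N\ge2\chi/(c\eta)\ge T$.

**Probability of failure.** The algorithm fails only if it returns a bad center. Suppose that the $k$-th center $\tilde x$ is bad. Averaging (2) over $y=\pm e$ gives
$$f^\star\le f(\tilde x)-\tfrac13\le f(\tilde x)-F\le f(x_0)-kF,$$
so $k\le\Delta_f/F$. By Lemma B.1 and a union bound over these $k$, the failure probability is at most
$$\frac{\Delta_f}F\cdot\frac{dh}r=\frac{d\ell\Delta_f}c\cdot\frac{b^3\chi^2}{\sqrt c}\,h\le\delta\exp(\chi/3)\,\chi^5\,c^{-1/2}\,h.$$
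Since $\chi\ge12$ and $c\le1/8$,
$$\exp(\chi/3)\,\chi^5\le\exp(2\chi)\le\exp\Big(\frac\chi{4c}\Big),\qquad c^{-1/2}\le\exp\Big(\frac1c\Big)\le\exp\Big(\frac\chi{12c}\Big).$$
The product of the two right-hand sides is $1/h$, so the failure probability is at most $\delta$.

**Proof of Lemma B.1.** *Stuck trajectories are short.* Let $u_0$ be stuck. By (1) and (6),
$$f(u_0)-f(\tilde x)\le gr+\frac{\ell r^2}2=\frac{3F}{2\ell\chi}\le\frac F8.$$
Thus $f(u_0)-f(u_T)\le9F/8$. By (4) and (6), the sequence $\tilde x,u_0,\dots,u_T$ has length at most
$$r+\sqrt{\tfrac94\eta TF}\le\frac1{48}+\frac{\sqrt3}b\le\frac12.$$

*The stuck set is thin.* Let $u_0,v_0$ be stuck points on a line parallel to $e$. Both $u_T$ and $v_T$ lie within $1/2$ of $\tilde x$. Theorem 3.1 with $\gamma=1$, together with $1+\eta/2\ge\exp(\eta/3)$ for $0\le\eta\le1$, gives
$$1\ge\|u_T-v_T\|\ge\exp(\eta T/3)\,\|u_0-v_0\|\ge\|u_0-v_0\|/h.$$
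Hence every line parallel to $e$ meets the stuck set in a set of diameter at most $h$.

*A thin set is unlikely.* Condition also on the signs $\sigma^1,\dots,\sigma^d$. The perturbed point is then uniform in an axis-parallel cube $Q\subseteq B^d(\tilde x,r)$ of side $a=r/\sqrt d$.

A line in direction $e$ that meets $Q$ leaves it through a facet whose outer normal has positive inner product with $e$. There is at most one such facet for each coordinate $i$, and its projection onto $e^\perp$ has area $a^{d-1}|e^i|$. The projection of $Q$ therefore has area at most $a^{d-1}\sum_i|e^i|\le\sqrt d\,a^{d-1}$, where a point has area $1$ if $d=1$. By Fubini's theorem, the probability of being stuck is at most
$$\frac{h\sqrt d\,a^{d-1}}{a^d}=\frac{dh}r.$$
Averaging over the signs proves the lemma, and with it Theorem 3.2. ∎

**Remark B.2.** In the last step, Guo et al. use Ball's bound $\sqrt2\,a^{d-1}$ on the sections of a cube. Thinness along lines does not by itself give that constant. For example, the set $\{x\in[0,1]^d:\min_ix^i\le h/\sqrt d\}$ has width at most $h$ along lines parallel to the main diagonal, yet its volume is asymptotic to $\sqrt d\,h$ as $h\to0$. This is why we use the projection. The extra factor $\sqrt d$ is already included in the estimates above.

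**Remark B.3.** Theorem 3.2, including the case $b=4$, also holds for PGD. The ball $B^d(\tilde x,r)$ contains the double cone over its equatorial section, so the area of its projection divided by its volume is at most $d/(2r)$. Lemma B.1 then holds as stated, and nothing else in the proof changes.
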